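# CLARS Learns Every Convex Loss Above a Critical Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The CLARS optimizer of Huo, Gu and Huang divides the batch gradient by the average of the per-example gradient norms. It was proposed as a replacement for warmup, but its analysis covers only fixed learning rates. We ask what this denominator guarantees when nothing is assumed about gradient sizes, curvature or noise. An exact formula shows that its mean effect is to discard a fraction of the data whose law depends only on the batch size $B$. It follows that, for arbitrary convex losses, CLARS reaches a point that matches the $r$-perturbed loss of a given comparator at distance $R$, after an $\alpha$ fraction of the data is trimmed. This holds whenever
$$B>B^*=\frac{\ln(1+R/r)}{-\ln(1-\alpha)}.$$
The threshold is exact: below it, every reweighting of the batch fails on a planar example, under every schedule of small steps. The resulting sample complexity is optimal among all algorithms up to one logarithm. Finally, a variant that replays examples attains the optimal rate $O(G^2R^2/\varepsilon^2)$ in ordinary risk, although gradients are bounded by $G$ only at points that are already $\varepsilon$-optimal.

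## 1. Introduction

Large-batch training usually starts with a warmup phase [2], because a learning rate that suits the end of training can be too large at the beginning. Layer-wise Adaptive Rate Scaling (LARS) [3] divides each layer's step by the norm of its batch gradient, and is still run with warmup. Huo, Gu and Huang [1] replaced the norm of the average gradient by the average of the norms. They called the method Complete LARS (CLARS) and reported that it trains ImageNet models without warmup.

The theorems in [1] concern learning rates fixed in advance. The CLARS rate is random and correlated with the gradient it multiplies, so those theorems do not apply to it. Three questions remain. (I) What does the new denominator do to the mean step? (II) Does it give a guarantee independent of the gradients, curvature and noise met early in training, as a replacement for warmup should? (III) How large must the batch be?

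We answer these questions for any layer in which the losses are convex. Our contributions are as follows.

1. We give an exact formula for the mean CLARS direction. From it we prove convergence, with momentum, under no Lipschitz, smoothness, growth, noise or interpolation assumption.
2. We find the exact critical batch size and show that no reweighting of the batch has a smaller one. We also show that no algorithm can save more than a logarithmic factor in samples.
3. We obtain guarantees in ordinary risk from assumptions made only on the set of $\varepsilon$-optimal points. With replay, the rate equals the optimal rate for globally Lipschitz losses.

## 2. Preliminaries and Challenges

**Gradient-Based Methods:** We minimize $f(w)=\mathbb E f_i(w)$, where $i$ has an arbitrary distribution on a finite set. None of our upper bounds depends on the size of this set or on the dimension. Norms are Euclidean, and $\nabla$ denotes a fixed choice of subgradient where needed. The parameters form $K$ layers $(w)_1,\dots,(w)_K$. Each batch $I_t$ consists of $B$ fresh independent draws. With $v_0=w_0$ and $\beta\in[0,1)$, Nesterov's method is
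$$(v_{t+1})_k=(w_t)_k-\frac{\gamma_k}{B}\sum_{i\in I_t}\nabla_kf_i(w_t),\qquad w_{t+1}=v_{t+1}+\beta(v_{t+1}-v_t).\tag{1}$$

**Complete Layer-Wise Scaling:** CLARS, as defined in Eq. (5) of [1], takes
$$\gamma_k=\gamma_{scale}\,\eta\,\frac{\|(w_t)_k\|}{\frac1B\sum_{i\in I_t}\|\nabla_kf_i(w_t)\|}.$$
Fix a layer $k$ and write $x_t=(w_t)_k$. The vector subtracted in (1) is $\lambda_tD_t$, where $\lambda_t=\gamma_{scale}\eta\|x_t\|$ and
$$D_t=\frac{\sum_{i\in I_t}\nabla_kf_i(w_t)}{\sum_{i\in I_t}\|\nabla_kf_i(w_t)\|},\qquad 0/0:=0.\tag{2}$$
Thus $\|D_t\|\le1$. We call $\lambda_t$ the step length and also allow other choices of it.

**Conventional Analysis:** Without noise, normalization removes all regularity assumptions.

**Theorem 1 ([4]; [5, Theorem 2]).** *Let $f$ be convex, with a minimizer $u$ satisfying $\|w_0-u\|\le R$. Normalized subgradient descent with step length $r=R/\sqrt T$ satisfies $\min_{t<T}f(w_t)\le\max_{\|v-u\|\le r}f(v)$.*

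The stochastic counterparts that we know have one of two limitations.

(I) They restrict the problem far from the solution. Grimmer [5] and Kovalev [9] impose growth conditions on the second moment of the stochastic gradient. Analyses of clipping [7, 8, 10] bound the noise throughout the region visited. The closest work is that of Hazan, Levy and Shalev-Shwartz [6] on normalized SGD. They allow quasi-convex losses and arbitrary gradients away from the minimizer. However, they require a global bound $M$ on the batch losses and batches of size $\tilde O(M^2/\varepsilon^2)$.

(II) They use a stronger oracle. The stochastic proximal point method is stable under a variance bound at the minimizer alone [11], but each step solves a convex problem.

## 3. Implicit Trimming and Convergence Analysis

### 3.1 The Mean CLARS Direction

Fix $w$, and put $g_i=\nabla_kf_i(w)$ and $A_i=\|g_i\|$. Suppose $p_0=\mathbb P(A_i=0)<1$. The function $\varphi(s)=\mathbb Ee^{-sA_i}$ decreases strictly from $1$ to $p_0$ on $[0,\infty)$. For $z\in(p_0,1]$ define
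$$H(z)=\frac{\mathbb E[e^{-sA_i}g_i]}{\mathbb E[e^{-sA_i}A_i]},\qquad\text{where }\varphi(s)=z.$$
This is the full-batch CLARS direction after the data have been thinned to total mass $z$.

**Lemma 1 (Implicit Trimming).** *For every $B\ge1$, the direction (2) at $w$ satisfies*
$$\mathbb ED=\int_{p_0}^1H(z)\,Bz^{B-1}\,dz.\tag{3}$$

If we set $H=0$ on $[0,p_0]$, then $\mathbb ED=\mathbb EH(Z)$ with $Z\sim\mathrm{Beta}(B,1)$. The discarded mass $1-Z$ exceeds $\alpha$ with probability $(1-\alpha)^B$, whatever the gradients are.

Writing a ratio through a Laplace transform is classical [12], and the same latent variable appears in the theory of normalized random measures [13]. Our use of it is to measure the bias in discarded mass. The standard bias bound for self-normalized sums [14] depends instead on $\mathbb EA_i^2/(\mathbb EA_i)^2$, which is uncontrolled here.

### 3.2 Assumptions and Benchmark

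**Assumption 1 (Layer-Wise Convexity).** *Each $f_i$ is a finite convex function of layer $k$ when the other layers are fixed.*

This covers convex models, where $K=1$. It also covers the linear output layer of a network with a convex loss, provided examples are processed separately.

**Assumption 2 (Bounded Step Length).** *The step length $\lambda_t\in[0,\lambda]$ is chosen before $I_t$ is drawn.*

We write $h=\lambda/(1-\beta)^2$, and $\ell=\ln(e/\delta)$ for a failure probability $\delta\in(0,1)$.

Given $w$ and a comparator $u$ for layer $k$, let $f_i^r(u)$ be the largest value of $f_i$ obtained by replacing layer $k$ of $w$ with a point within distance $r$ of $u$. For $K=1$ this is $\max_{\|v-u\|\le r}f_i(v)$.

**Definition 1.** *A point $w$ is $(\alpha,r)$-competitive with $u$ if there are weights $\phi_i\in[0,1]$ such that*
$$\mathbb E\phi_i\ge1-\alpha\qquad\text{and}\qquad\mathbb E[\phi_if_i(w)]\le\mathbb E[\phi_if_i^r(u)].$$

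For $X_i\ge0$, the trimmed mean is
$$\mathrm{Tr}_\alpha[X]=\min\{\mathbb E[\phi_iX_i]:0\le\phi_i\le1,\ \mathbb E\phi_i\ge1-\alpha\}.$$
If the losses are nonnegative, a competitive point satisfies $\mathrm{Tr}_\alpha[f_i(w)]\le\mathbb Ef_i^r(u)$.

**Difficulties of the Analysis:** (I) The mean of $D_t$ can point against $\nabla_kf(w_t)$, at any batch size. (II) A useful step can have cosine as small as $r/R$ with the direction to $u$, while a harmful step can point directly away. Rare harmful batches therefore matter, and they produce the logarithm in $B^*$.

### 3.3 Convergence Guarantees of CLARS

**Theorem 2 (Convergence of CLARS).** *Let Assumptions 1 and 2 hold, with $\alpha\in(0,1)$, $0<r<R$ and $\|x_0-u\|\le R$. Suppose that $B>B^*$, or equivalently that*
$$c:=1-(1+R/r)(1-\alpha)^B>0.$$
*Suppose also that $h\le c^2r/(64\ell)$. Let $\tau$ be the first time at which $w_t$ is $(\alpha,r)$-competitive with $u$. With probability at least $1-\delta$, we have $\|x_t-u\|\le3R/2$ for all $t\le\tau$, and*
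$$\sum_{t<\tau}\lambda_t\le\frac{3(1-\beta)R^2}{cr}.$$

In particular, the following choice gives $c\ge1/2$, and $\tau\le T$ with probability at least $1-\delta$:
$$B=\Big\lceil\frac{\ln(2+2R/r)}{\alpha}\Big\rceil,\qquad\lambda_t=\frac{(1-\beta)^2r}{256\,\ell},\qquad T=\Big\lceil\frac{1536\,\ell R^2}{(1-\beta)r^2}\Big\rceil.\tag{4}$$

A good iterate can be selected with a validation sample of lower order, again without any tail assumption.

**Corollary 1 (Learning Arbitrary Convex Losses).** *Let $K=1$, let the $f_i$ be nonnegative and convex, and let $\alpha<1/11$. Run CLARS with (4). From $\big\lceil\frac{20R}{r\alpha}\ln\frac{T+3}{\delta}\big\rceil$ further examples one can select an iterate $\hat w$ such that, with probability at least $1-2\delta$,*
$$\mathrm{Tr}_{11\alpha}[f_i(\hat w)]\le\min_{\|u-w_0\|\le R}\mathbb Ef_i^{2r}(u).$$
*For fixed $\beta$ and $\delta$, the total number of examples is $O\big(\frac{R^2}{r^2\alpha}\ln\frac{2R}r\big)$.*

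To pass to ordinary risk, it suffices to control gradients at points that are already good.

**Assumption 3 (Gradient Bound on the Target Set).** *We have $K=1$, the $f_i$ are convex, and $f$ has a minimizer $u$ with $\|w_0-u\|\le R$. On the set $\mathcal S=\{w:f(w)\le f(u)+\varepsilon\}$, all subgradients of $f_i$ have norm at most $G_i$. Here $(\mathbb EG_i^p)^{1/p}\le G$ for some $p\in(1,\infty]$, and $0<\varepsilon\le GR$.*

**Corollary 2 (Ordinary Risk).** *Under Assumption 3, run CLARS with (4), where $r=\varepsilon/(2G)$ and $\alpha^{1-1/p}=\varepsilon/(4GR)$. With probability at least $1-\delta$,*
$$\min_{t\le T}f(w_t)\le f(u)+\varepsilon.$$
*For fixed $\beta$ and $\delta$, this uses $T=O(G^2R^2/\varepsilon^2)$ steps with $B=\tilde O\big((GR/\varepsilon)^{1/(1-1/p)}\big)$.*

### 3.4 Discussions About the Convergence of CLARS

**Warmup.** The initial point enters Theorem 2 only through its distance to $u$. The constant step length in (4) works however steep or noisy the losses are at initialization.

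**Steep Losses.** For $f_i(w)=e^{-\langle a_i,w\rangle}$ with $\|a_i\|\le1$, the benchmark is at most $e^rf(u)$, and no factor $e^R$ enters the cost. For $f_i(w)=|\langle a_i,w\rangle-b_i|^p$, its $p$-th root is at most $f(u)^{1/p}+r(\mathbb E\|a_i\|^p)^{1/p}$. The same parameters work for every $p\ge1$.

**Bounded Losses.** If the losses are nonnegative, and at most $M$ at a competitive point $w$, then $f(w)\le\mathbb Ef_i^r(u)+\alpha M$. For convex losses, batches of size $\tilde O(M/\varepsilon)$ thus replace the $\tilde O(M^2/\varepsilon^2)$ used in [6].

**The Weight-Norm Factor.** The proof uses $\lambda_t\le\lambda$ only while $\|x_t-u\|\le3R/2$. Theorem 2 therefore applies to the original rule whenever $\gamma_{scale}\eta(\|u\|+3R/2)\le\lambda$. It then gives $\tau<\infty$ unless the weight norms are summable. This exception is real: a scalar layer with $\beta=0$ and $\gamma_{scale}\eta<1$ never changes sign. Clamping the weight norm, as in [15], removes it.

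**Several Layers.** The other layers may move arbitrarily. For $K>1$, the conclusion compares layer $k$ with $u$ while those layers keep their current values. It does not assert global optimality of the network.

## 4. Lower Bounds and Replay

### 4.1 Why a Large Batch?

A *reweighting rule* chooses $D_t$ as a convex combination of the unit gradients $g_i/\|g_i\|$ in the batch, optionally rescaled to unit length. The weights may depend on the batch and on the whole history. CLARS, LARS and per-example normalization are all of this form.

**Theorem 3 (The Threshold Is Exact).** *Let $\alpha\in(0,1)$, $0<r<R$ and $B<B^*$. There is a distribution on two nonnegative convex losses on $\mathbb R^2$, together with points $w_0,u$ at distance $R$ and constants $h_0,c_0>0$, with the following property. Take any reweighting rule, any $\beta$, and any step lengths satisfying Assumption 2 with $h\le h_0$. With probability at least $1-e^{-c_0/h}$, no iterate is ever $(\alpha,r)$-competitive with $u$.*

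Hence, for small steps, CLARS has the least critical batch size among reweighting rules, and warmup cannot lower it. The idea of hiding a large gradient in a rare example comes from the one-dimensional lower bound of [6]. Our second dimension supplies the factor $\ln(1+R/r)$.

### 4.2 Why Trimming?

**Theorem 4 (Lower Bound for All Algorithms).** *Let $\alpha\le1/8$ and $n=\lfloor R^2/(4r^2)\rfloor\ge1$. Consider a randomized algorithm that sees at most $n/(160\alpha)$ sampled loss functions in full and outputs $L$ points. There is a distribution of nonnegative convex losses on $\mathbb R^n$, and a point $u$ with $\|u\|\le R$ and $\mathbb Ef_i^r(u)=0$, such that the following holds. With probability at least $0.9-Le^{-n/16}$, every output has loss at least $r$ on more than an $\alpha$ fraction of the data.*

The proof adapts the classical argument of [17]. Applied with $(11\alpha,2r)$, it shows that Corollary 1 is optimal up to the factor $\ln(2R/r)$, for small $\alpha$ and $r/R$.

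It also shows that Theorem 1 has no stochastic analogue in ordinary risk. For any sample size, one can take $\alpha$ small and multiply the losses by an arbitrarily large constant.

### 4.3 A Large Batch Is Not Necessary with Replay

The large batch keeps the discarded mass small. If the scale $G$ is known, that mass can instead be given back. We keep one example, replace the norms of the rest of the batch by $G$, and replay the example with probability equal to its share of the denominator.

> **Algorithm 1: CLARS with Replay**
>
> **Require:** $w_0$, $R$, $G$, $\lambda$, $T$. Let $\Pi$ be the projection onto the ball of radius $R$ about $w_0$.
>
> 1. Draw an example $i_0$.
> 2. For $t=0,\dots,T-1$:
>    - Compute $g_t=\nabla f_{i_t}(w_t)$ and $\pi_t=G/(\|g_t\|+G)$.
>    - Set $w_{t+1}=\Pi\big(w_t-\lambda g_t/(\|g_t\|+G)\big)$.
>    - With probability $\pi_t$ draw a fresh $i_{t+1}$. Otherwise set $i_{t+1}=i_t$.
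> 3. Output $\bar w=\sum_{t<T}\pi_tw_t\big/\sum_{t<T}\pi_t$.

**Theorem 5 (Optimal Rate from a Local Bound).** *Let Assumption 3 hold with $G_i=G$ for all $i$. Take $\lambda=\varepsilon/(6G)$ and $T\ge196\,\ell\,G^2R^2/\varepsilon^2$. Then $f(\bar w)\le f(u)+\varepsilon$ with probability at least $1-\delta$.*

Each step evaluates one gradient. The order $G^2R^2/\varepsilon^2$ is optimal even for globally $G$-Lipschitz losses [20]. Here gradients and noise are unrestricted outside $\mathcal S$.

Related ideas are importance-aware updates [18], which split one update into many small ones, and U-Clip [19], which stores the clipped part of a gradient. Our proof uses Lipschitz extensions of the losses, a device familiar from private optimization [22]. The algorithm never computes them.

## 5. Conclusion

On average, the CLARS denominator trims a $\mathrm{Beta}(1,B)$ fraction of the data. For convex losses this yields a stochastic form of Shor's theorem with no regularity assumptions, and an exact critical batch size. With replay, a gradient bound on the target set alone gives the optimal rate in ordinary risk. We have not treated nonconvex layers, and we do not know whether another algorithm can close the logarithmic gap between Corollary 1 and Theorem 4.

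## Appendix A. Analysis of CLARS

Throughout, $\mathbb E_t$ denotes expectation conditional on the past at step $t$.

**Proof of Lemma 1.** Let $S=\sum_{i\in I}A_i$. Then
$$D=\int_0^\infty\Big(\sum_{i\in I}g_i\Big)e^{-sS}\,ds,$$
and this also holds when $S=0$. The norm of the integrand has integral at most $1$. Fubini's theorem and independence give
$$\mathbb ED=\int_0^\infty B\,\mathbb E[e^{-sA_i}g_i]\,\varphi(s)^{B-1}\,ds.$$
Substituting $z=\varphi(s)$, with $dz=-\mathbb E[e^{-sA_i}A_i]\,ds$, gives (3). ∎

**Lemma 2 (Drift).** *Let Assumption 1 hold and put $x=(w)_k$. If $w$ is not $(\alpha,r)$-competitive with $u$, then*
$$\mathbb E\langle D,x-u\rangle\ge r-(r+\|x-u\|)(1-\alpha)^B.$$

**Proof.** Put $\xi_i=f_i(w)-f_i^r(u)$. Apply the subgradient inequality at $x$ to the point $u+rg_i/A_i$, or to $u$ if $A_i=0$. This gives
$$\langle g_i,x-u\rangle\ge rA_i+\xi_i,\tag{5}$$
which is the margin inequality behind Theorem 1 and the perceptron bound [16].

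By (5), $A_i=0$ implies $\xi_i\le0$. Hence $p_0<1-\alpha$, since otherwise the weights $\mathbf 1\{A_i=0\}$ would make $w$ competitive.

Let $z=\varphi(s)\ge1-\alpha$. The weights $\phi_i=e^{-sA_i}$ have mean $z$, and $w$ is not competitive, so $\mathbb E[\phi_i\xi_i]>0$. Averaging (5) with these weights gives $\langle H(z),x-u\rangle\ge r$.

For $z<1-\alpha$, the bound $\|H(z)\|\le1$ gives $\langle H(z),x-u\rangle\ge-\|x-u\|$. In (3), the first range has mass $1-(1-\alpha)^B$ and the second has mass at most $(1-\alpha)^B$. ∎

The next lemma uses the auxiliary sequence of [21], which also appears in [1].

**Lemma 3 (Momentum).** *Suppose $\|D_t\|\le1$ and $0\le\lambda_t\le\lambda$, and put $a_t=\lambda_t/(1-\beta)$. The sequence defined by $y_0=x_0$ and $y_{t+1}=y_t-a_tD_t$ satisfies*
$$\|y_t-x_t\|+a_t\le h.$$

**Proof.** Let $m_t=(v_t-v_{t-1})_k$, with $m_0=0$. By (1),
$$x_t=(v_t)_k+\beta m_t,\qquad m_{t+1}=\beta m_t-\lambda_tD_t.$$
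Thus $\|m_t\|\le\lambda/(1-\beta)$. The sequence $(v_t)_k+\frac{\beta}{1-\beta}m_t$ starts at $x_0$ and has increments $\frac{m_{t+1}-\beta m_t}{1-\beta}=-a_tD_t$, so it equals $y_t$. Therefore $\|y_t-x_t\|=\frac{\beta^2}{1-\beta}\|m_t\|\le\beta^2h$. Finally, $a_t\le(1-\beta)h$ and $\beta^2+1-\beta\le1$. ∎

**Proof of Theorem 2.** Put
$$q=(1-\alpha)^B,\qquad\rho=(1+c/2)R\le3R/2,\qquad\kappa=cr/2.$$
Since $c>0$ implies $Rq<r$, we have
$$r-(r+\rho)q=cr-cRq/2\ge\kappa.$$
Let $\sigma$ be the first $t$ at which $w_t$ is competitive or $\|x_t-u\|>\rho$. For $t<\sigma$, the variable $Y_t=\langle D_t,x_t-u\rangle$ lies in $[-\rho,\rho]$, and $\mathbb E_tY_t\ge\kappa$ by Lemma 2.

Let $V_t=\frac12\|y_t-u\|^2$. By Lemma 3,
$$V_{t+1}-V_t\le-a_tY_t+a_t\|y_t-x_t\|+\tfrac12a_t^2\le-a_t(Y_t-h).$$
Take $\theta=\kappa/(2h\rho^2)$. We have $h\le\kappa/4$ and $\theta a_t\rho^2/2\le\kappa/4$. For $t<\sigma$, Hoeffding's lemma gives
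$$\mathbb E_t\exp\Big(\theta\big(V_{t+1}-V_t+\tfrac\kappa2a_t\big)\Big)\le\exp\Big(\theta a_t\big(-\tfrac\kappa2+h+\tfrac12\theta a_t\rho^2\big)\Big)\le1.$$
So $\exp\big(\theta(V_t+\frac\kappa2\sum_{s<t}a_s)\big)$, stopped at $\sigma$, is a nonnegative supermartingale. Moreover,
$$\frac\ell\theta=\frac{2h\rho^2\ell}{\kappa}\le\frac{9cR^2}{64}\le\frac{cR^2}4.$$
By Ville's maximal inequality, with probability at least $1-\delta$, every finite $t\le\sigma$ satisfies
$$V_t+\frac\kappa2\sum_{s<t}a_s\le\frac{R^2}2+\frac{cR^2}4.\tag{6}$$
On this event, for every such $t$,
$$\|x_t-u\|\le R\sqrt{1+c/2}+h\le R(1+c/4)+cR/64\le\rho.$$
Hence $\sigma=\tau$. Inequality (6) also gives $\sum_{s<\tau}a_s\le\frac2\kappa\cdot\frac{3R^2}4=\frac{3R^2}{cr}$. Multiplying by $1-\beta$ completes the proof. ∎

**Proof of Corollary 1.** We use two elementary facts.

First, $\min(X,q)\le\phi X+(1-\phi)q$ for $\phi\in[0,1]$. Hence, for $X\ge0$, $a\in(0,1)$ and $q\ge0$,
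$$\mathrm{Tr}_a[X]\ge\mathbb E\min(X,q)-aq.\tag{7}$$
Equality holds when $q$ is a $(1-a)$-quantile. To see this, choose $\phi$ with mean $1-a$ that equals $1$ on $\{X<q\}$ and $0$ on $\{X>q\}$. We call $(\phi,q)$ the optimal pair at level $a$. It satisfies $\phi X\le q$.

Second, let $\hat{\mathbb E}$ be the average over $N$ independent draws, and let $Y\in[0,q]$ and $\theta\in(0,1]$. Chernoff's method, with $e^x\le1+x+x^2$ for $|x|\le1$, shows that each of
$$\hat{\mathbb E}Y\le(1+\theta)\mathbb EY+\alpha q,\qquad\hat{\mathbb E}Y\ge(1-\theta)\mathbb EY-\alpha q\tag{8}$$
fails with probability at most $e^{-N\theta\alpha}$. Take $\theta=r/(20R)$ and let $N$ be the stated validation size. Then this probability is at most $\delta/(T+3)$.

*Selection rule.* Let $J=\{t\le T:\|w_t-w_0\|\le3R\}$. For $t\in J$ put
$$b_i=\min_{s\in J}f_i(w_s)\ge0,\qquad X_i^t=f_i(w_t)-b_i\ge0.$$
Choose $\hat t\in J$ to minimize the empirical trimmed mean $\widehat{\mathrm{Tr}}_{4\alpha}[X^t]$ on the validation sample, and set $\hat w=w_{\hat t}$.

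Let $u$ attain the minimum in the statement. Condition on a run for which the conclusion of Theorem 2 holds, so that $\tau\in J$. Below we apply (8) at most $T+3$ times.

*Upper estimate.* Let $(\phi,q)$ be optimal for $X^\tau$ at level $2\alpha$. By (8), $\hat{\mathbb E}(1-\phi)\le4\alpha$. Applying (8) to $\phi X^\tau$, and then (7), gives
$$\widehat{\mathrm{Tr}}_{4\alpha}[X^\tau]\le(1+\theta)\mathrm{Tr}_{2\alpha}[X^\tau]+\alpha q\le(1+\theta)\mathrm{Tr}_\alpha[X^\tau].$$

*Lower estimate.* For each $t\in J$, let $q$ be optimal for $X^t$ at level $10\alpha$. Apply (7) to the empirical distribution, and then (8):
$$\widehat{\mathrm{Tr}}_{4\alpha}[X^t]\ge(1-\theta)\mathbb E\min(X^t,q)-5\alpha q\ge(1-\theta)\mathrm{Tr}_{10\alpha}[X^t].$$
The two estimates give $\mathrm{Tr}_{10\alpha}[X^{\hat t}]\le(1+4\theta)\mathrm{Tr}_\alpha[X^\tau]$.

*Removing the factor $1+4\theta$.* Let $v$ attain $f_i^r(u)$, and let $g=\nabla f_i(v)$. Convexity gives $f_i^{2r}(u)\ge f_i^r(u)+r\|g\|$. It also gives $b_i\ge f_i^r(u)-5R\|g\|$, because $\|w_t-v\|\le5R$ for $t\in J$. Since $4\theta=r/(5R)$, it follows that
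$$(1+4\theta)\big(f_i^r(u)-b_i\big)\le f_i^{2r}(u)-b_i.$$
Now let $\phi$ be the weights that make $w_\tau$ competitive, and let $\phi'$ attain $\mathrm{Tr}_{10\alpha}[X^{\hat t}]$. Since $\mathrm{Tr}_\alpha[X^\tau]\le\mathbb E[\phi_i(f_i^r(u)-b_i)]$, we obtain $\mathbb E[\phi_i'X_i^{\hat t}]\le\mathbb E[\phi_i(f_i^{2r}(u)-b_i)]$. Therefore
$$\mathbb E[\phi_i\phi_i'f_i(\hat w)]\le\mathbb E[\phi_i'X_i^{\hat t}]+\mathbb E[\phi_ib_i]\le\mathbb Ef_i^{2r}(u).$$
Finally, $\mathbb E[\phi_i\phi_i']\ge1-11\alpha$. ∎

## Appendix B. Analysis in Ordinary Risk

**Lemma 4 (Lipschitz Minorants).** *Let Assumption 3 hold and put $r=\varepsilon/(2G)$. There are convex $G_i$-Lipschitz functions $\psi_i$ such that $\psi_i(u)=-rG_i$ and $\psi_i\le f_i-f_i^r(u)$ everywhere. Their mean $\bar\psi$ satisfies $\bar\psi(w)>\varepsilon/2$ for all $w\notin\mathcal S$.*

**Proof.** Define
$$\tilde f_i(w)=\sup\{f_i(v)+\langle g,w-v\rangle:v\in\mathcal S,\ g\in\partial f_i(v)\}.$$
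This function is convex and $G_i$-Lipschitz. It is at most $f_i$ everywhere and equals $f_i$ on $\mathcal S$. Let $\tilde f=\mathbb E\tilde f_i$.

If $w\notin\mathcal S$, an interior point $w'$ of the segment $[u,w]$ satisfies $f(w')=f(u)+\varepsilon$. Since $\tilde f=f$ at $u$ and at $w'$, convexity gives $\tilde f(w)>f(u)+\varepsilon$.

The function $\tilde f$ is $G$-Lipschitz, so it follows that the ball of radius $r$ about $u$ lies in $\mathcal S$. Hence $f_i^r(u)\le f_i(u)+rG_i$. The functions $\psi_i=\tilde f_i-f_i(u)-rG_i$ have all the stated properties. ∎

**Proof of Corollary 2.** Let $w\notin\mathcal S$ with $\|w-u\|\le2R$, so that $\psi_i(w)\le2RG_i$. For any weights $\phi_i\in[0,1]$ with $\mathbb E\phi_i\ge1-\alpha$, Lemma 4 and Hölder's inequality give
$$\mathbb E\big[\phi_i(f_i(w)-f_i^r(u))\big]\ge\bar\psi(w)-\mathbb E[(1-\phi_i)\psi_i(w)]>\frac\varepsilon2-2RG\alpha^{1-1/p}=0.$$
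Thus $w$ is not competitive. The competitive iterate supplied by Theorem 2 must therefore lie in $\mathcal S$. ∎

**Proof of Theorem 5.** We have $r=\varepsilon/(2G)\le R/2$ and $\lambda=r/3$. The potential includes the example currently held:
$$V_t=\tfrac12\|w_t-u\|^2-\tfrac\lambda G\psi_{i_t}(w_t).$$
By Lemma 4, $|\psi_i(w)+rG|\le G\|w-u\|$. Therefore
$$V_t\ge\lambda r-\tfrac12\lambda^2\ge0,\qquad V_0\le\tfrac12R^2+\lambda(R+r)\le\tfrac34R^2.$$

Condition on the history, including $i_t$. The step before projection is $\frac\lambda G\pi_tg_t$, and its norm is at most $\lambda$. Projection is nonexpansive, so (5) and Lemma 4 give
$$\tfrac12\|w_{t+1}-u\|^2\le\tfrac12\|w_t-u\|^2-\tfrac\lambda G\pi_t\big(r\|g_t\|+\psi_{i_t}(w_t)\big)+\tfrac12\lambda^2.$$
Since $\|w_{t+1}-w_t\|\le\lambda$, the replay rule gives
$$\mathbb E_t\psi_{i_{t+1}}(w_{t+1})\ge(1-\pi_t)\psi_{i_t}(w_t)+\pi_t\bar\psi(w_t)-G\lambda.$$
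When these are combined, the terms in $\psi_{i_t}(w_t)$ cancel. Using $\pi_t(\|g_t\|+G)=G$ and $rG=\varepsilon/2$, we get
$$\mathbb E_tV_{t+1}-V_t\le-\tfrac\lambda G\pi_t\big(r\|g_t\|+\bar\psi(w_t)\big)+\tfrac32\lambda^2=-\tfrac\lambda G\pi_t\big(\bar\psi(w_t)-\tfrac\varepsilon2\big)-\tfrac{r^2}6.\tag{9}$$

Given the history, $w_{t+1}$ is determined and lies within $2R$ of $u$. So $V_{t+1}$ lies in a known interval of length $4\lambda R=4rR/3$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\sum_{t<T}(V_{t+1}-\mathbb E_tV_{t+1})\le rR\sqrt{T\ell}.$$
Our choice of $T$ means that $Tr^2\ge49\ell R^2$, so the right side is at most $Tr^2/7$. Summing (9) and using $V_T\ge0$ gives
$$\tfrac\lambda G\sum_{t<T}\pi_t\big(\bar\psi(w_t)-\tfrac\varepsilon2\big)\le\tfrac34R^2-\tfrac1{42}Tr^2<0.$$
Jensen's inequality gives $\bar\psi(\bar w)<\varepsilon/2$. By Lemma 4, $\bar w\in\mathcal S$. ∎

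## Appendix C. Lower-Bound Instances

**Proof of Theorem 3.** The condition $B<B^*$ says that $(1-\alpha)^B(1+r/R)>r/R$. By continuity, we can choose $\alpha'\in(\alpha,1)$ and $\nu\in(r/R,1)$ such that
$$\mu:=(1-\alpha')^B(1+\nu)-\nu>0.$$
Put $b=(R-r/\nu)/2>0$, and choose $\zeta>0$ with $\zeta e^r<(\alpha'-\alpha)\nu b$. Write $w=(w^1,w^2)$, and take $u=0$ and $w_0=(R,0)$. The two losses, drawn with probabilities $\alpha'$ and $1-\alpha'$, are
$$f_1(w)=\big(\nu w^1+\sqrt{1-\nu^2}\,|w^2|-r\big)_+,\qquad f_2(w)=\zeta e^{-w^1}.$$
We use the subgradient $+1$ for $|\cdot|$ at zero. Note that $f_1^r(u)=0$ and $f_2^r(u)=\zeta e^r$.

On the half-plane $\mathcal H=\{w^1\ge R-b\}$ we have $f_1\ge\nu b$. For $w\in\mathcal H$ and any weights with $\mathbb E\phi_i\ge1-\alpha$,
$$\mathbb E[\phi_if_i(w)]\ge(\alpha'-\alpha)\nu b>\zeta e^r\ge\mathbb E[\phi_if_i^r(u)].$$
So no point of $\mathcal H$ is competitive.

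At each point of $\mathcal H$, the unit gradients are $(-1,0)$ and one of $(\nu,\pm\sqrt{1-\nu^2})$. A batch without $f_1$ forces the first coordinate of $D_t$ to be $D_t^1=-1$. Any other batch gives $D_t^1\le\nu$, with or without rescaling. Thus $\mathbb E_tD_t^1\le-\mu$ while $w_t\in\mathcal H$.

Let $y_t$ and $a_t\le h$ be as in Lemma 3, and put $\theta=2\mu/h$. By Hoeffding's lemma,
$$\mathbb E_te^{\theta a_tD_t^1}\le e^{-\theta a_t\mu+\theta^2a_t^2/2}\le1.$$
Hence $e^{\theta(R-y_t^1)}$, stopped when $w_t$ leaves $\mathcal H$, is a nonnegative supermartingale that starts at $1$.

If $h\le b/2$, then leaving $\mathcal H$ forces $R-y_t^1\ge b/2$. By Ville's inequality, this has probability at most $e^{-\mu b/h}$. Take $h_0=b/2$ and $c_0=\mu b$. ∎

**Proof of Theorem 4.** Draw $s$ uniformly from $\{\pm1\}^n$ and put $u=2rs$, so that $\|u\|\le R$. For each $j\le n$, give probability $8\alpha/n$ to the loss
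$$f_j(w)=(r-s_jw^j)_+.$$
Give the remaining probability to the zero loss. Then $f_j^r(u)=0$ for every $j$.

The expected number of nonzero losses in the sample is at most $n/20$. By Markov's inequality, with probability at least $0.9$ there are $m\ge n/2$ unseen indices.

Condition on such a sample and on the algorithm's randomness. The unseen signs remain independent and uniform. For a fixed output $w$, each unseen $j$ has $s_jw^j\le0$, and hence $f_j(w)\ge r$, with probability at least $1/2$. By Hoeffding's inequality, the probability that at most $n/8\le m/4$ indices have this property is at most $e^{-m/8}\le e^{-n/16}$.

Any set of more than $n/8$ indices has mass greater than $\alpha$. A union bound over the $L$ outputs proves the claim on average over $s$, and therefore for some fixed $s$. ∎
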